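# The Exact Breakdown Frontier for Instrumental Variables Under Joint Relaxations of Monotonicity and Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picchetti (2026) bounds the Local Average Treatment Effect (LATE) when the instrument is $c$-dependent and some individuals are defiers. Those bounds are generally not sharp, and the resulting breakdown frontier is not exact. I solve the identification problem. For a binary outcome, every $c$ and every covariate distribution, the total effect on compliers and the shares of compliers and defiers are jointly identified up to a polytope whose normals come from a fixed finite list. Eight explicit averages then give the sharp lower bound on the LATE and the exact frontier, for all defier shares and all thresholds. I also obtain sharp bounds for the Average Treatment Effect (ATE) and the exact frontier for bounded outcomes. With discrete covariates, I construct a finite-sample confidence band for the whole frontier that is valid at any instrument strength, and an asymptotically exact band over a continuum of sensitivity parameters.

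## 1 Introduction

A binary instrument that satisfies independence, exclusion and monotonicity identifies the average effect on compliers (Imbens and Angrist, 1994). Independence and monotonicity are often in doubt in the same study. A breakdown frontier reports, for each degree of dependence, how many defiers it takes to overturn a conclusion.

Picchetti (2026) proposes such an analysis, measuring dependence by the parameter $c$ of Masten and Poirier (2018). That paper bounds the numerator and denominator of the LATE separately and claims sharpness only at $c=0$ (its Proposition 5). It derives the limit distribution of the resulting frontier on a finite grid (its Theorem 2) and leaves weak instruments open.

In this paper I derive the exact frontier. The difficulty is that defiers can be distributed in many ways across assignment arms and covariate values, and the worst distribution depends on how the instrument is confounded. I attach a price to defiers and show that, for the conclusion $LATE\ge\mu$, only the prices $0$, $\mu$, $1$ and $1+\mu$ matter. This list does not depend on $c$ or on the data, so it survives averaging over covariates and gives a closed form (Theorems 1 and 2).

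The difference can be large. In Picchetti's numerical example, the earlier frontier never certifies a nonnegative LATE for more than 25% defiers. In fact no share of defiers overturns that conclusion when $c\le1/15$. The same example shows that the earlier lower bound can be invalid when it is negative.

The exact frontier jumps, which complicates inference. I show that sampling error can be absorbed by shifting $c$ and $\mu$. This gives a finite-sample band that needs no condition on the first stage (Theorem 3). Away from the jump, a bootstrap band has asymptotically exact coverage without a grid (Theorem 4).

**Related Literature:** One strand allows defiers and maintains independence. Richardson and Robins (2010) and Huber, Lafférs and Mellace (2017) give sharp bounds on complier effects; see also de Chaisemartin (2017) and Noack (2021). The case $c=0$ without covariates is therefore known. Duarte (2026) gives closed-form LATE bounds under violations of monotonicity or of exclusion, and a general computational method for discrete models. With finitely many covariate values, such methods can evaluate the bounds studied here numerically, one parameter value at a time. I solve the program for all values at once and allow arbitrary covariates.

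A second strand relaxes independence. Diegert, Masten and Poirier (2026) characterize identified sets for marginal distributions of potential outcomes by linear programs. They do not bound the share of defiers or study the LATE.

A third strand concerns inference on breakdown frontiers (Masten and Poirier, 2020). Theorem 4 uses the bootstrap of Fang and Santos (2019) and Hong and Li (2018), together with the idea of differentiating a supremum rather than the underlying process (Firpo, Galvao and Parker, 2023).

The proofs also use the linearization of ratios in Dinkelbach (1967) and the averaging of support functions in Beresteanu, Molchanov and Molinari (2011). The piecewise linearity in Theorem 1 is of the kind known for duals of network flow problems (Murota, 2003), and I prove it directly.

**Outline of the paper:** Section 2 sets up the model. Section 3 describes the admissible latent probabilities, Section 4 derives the bounds and the frontier, and Section 5 treats inference. Section 6 concludes. Proofs are in Appendix A, auxiliary lemmas in Appendix B, and the numerical example in Appendix C.

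## 2 General Framework

### Setup

The researcher observes the law $P$ of $(Y,D,Z,X)$. The instrument $Z$ and treatment $D=D(Z)$ are binary, and $X$ takes values in a standard Borel space. Outcomes are binary except in Proposition 4. Write $p_{z|x}=P(Z=z\mid X=x)$ and $p_{y,d|z,x}=P(Y=y,D=d\mid Z=z,X=x)$. Let $a_+=\max\{a,0\}$ and $a_-=(-a)_+$.

**Assumption 1:** $0<p_{1|X}<1$ almost surely.

**Assumption 2:** Potential outcomes $Y(0),Y(1)$ do not depend on assignment, and $Y=Y(D)$.

**Assumption 3:** For $w=0,1$, the pair $W_w=(Y(D(w)),D(w))$ satisfies
$$|\mathbb P(Z=1\mid W_w,X)-p_{1|X}|\le c\quad\text{almost surely.}$$

These are the overlap, exclusion and $c$-dependence conditions of Picchetti (2026). Let $\mathcal M(c)$ be the set of laws $Q$ of $(Y(0),Y(1),D(0),D(1),Z,X)$ that satisfy them and generate $P$. This set is convex. Section 4 assumes that it is nonempty.

### Target Parameters

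Compliers ($co$) have $D(1)>D(0)$ and defiers ($def$) have $D(1)<D(0)$. Their shares are $\pi_{co}$ and $\pi_{def}$. Put
$$N=\mathbb E[(Y(1)-Y(0))\mathbf 1\{co\}],\qquad LATE=N/\pi_{co},\qquad ATE=\mathbb E[Y(1)-Y(0)].$$
Since $|N|\le\pi_{co}$, the inequality $N-\mu\pi_{co}<0$ holds exactly when compliers exist and $LATE<\mu$. The exact breakdown frontier is
$$BF(c,\mu)=\inf\{\pi_{def}:Q\in\mathcal M(c),\ N-\mu\pi_{co}<0\},\qquad\inf\emptyset=\infty .$$
Any bound on defiers below $BF(c,\mu)$ implies $LATE\ge\mu$, and no bound above it does. Let $\underline\pi(c)$ be the smallest share of defiers in $\mathcal M(c)$.

## 3 Partial Identification of Potential Probabilities

Call a value $(x,z)$ of $(X,Z)$ a *stratum*. I fix one and suppress it from the notation. Define
$$\ell_w=\frac{p_{w|x}(p_{1-w|x}-c)_+}{p_{1-w|x}(p_{w|x}+c)},\qquad u_w=\frac{p_{w|x}(p_{1-w|x}+c)}{p_{1-w|x}(p_{w|x}-c)},$$
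$$I_w(y,d)=\begin{cases}\{p_{y,d|w,x}\}&\text{if }w=z,\\ [\,\ell_wp_{y,d|w,x},\ \min\{u_wp_{y,d|w,x},1\}\,]&\text{if }w\ne z.\end{cases}$$
In the second case, the upper endpoint is read as 1 when $c\ge p_{w|x}$. For each $(y,d)$, write $I_d(y,d)=[\underline A,\overline A]$ and $I_{1-d}(y,d)=[\underline B,\overline B]$, and define the polygon
$$\mathcal C(y,d)=\{(k,f):0\le k\le\overline A,\ \ 0\le f\le\overline B,\ \ \underline A-\overline B\le k-f\le\overline A-\underline B\}.$$
The latent probabilities of interest are
$$k(y,d)=Q(Y(d)=y,co\mid x,z),\qquad f(y,d)=Q(Y(d)=y,def\mid x,z).$$

**Proposition 1.** *Measurable functions $(k,f)$ arise from some $Q\in\mathcal M(c)$ if and only if, in almost every stratum, $(k(y,d),f(y,d))\in\mathcal C(y,d)$ for all $(y,d)$ and*
$$\sum_yk(y,1)=\sum_yk(y,0),\qquad\sum_yf(y,1)=\sum_yf(y,0).\tag{1}$$

Let $\sigma_{y,d}(a,b)$ be the minimum of $ak+bf$ over $\mathcal C(y,d)$. Explicitly,
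$$\sigma_{y,d}(a,b)=\begin{cases}a(\underline A-\overline B)_++b(\underline B-\overline A)_+&\text{if }a,b\ge0,\\ aA+bB-(a+b)_+\min\{A,B\}&\text{otherwise.}\end{cases}\tag{2}$$
Here $A=\underline A$ if $a\ge0$ and $A=\overline A$ if $a<0$, and $B$ is chosen in the same way by the sign of $b$. In every stratum, $\sigma_{y,d}$ is linear on each of the six closed sectors cut out by $a=0$, $b=0$ and $a+b=0$.

## 4 Partial Identification of Treatment Effects

### 4.1 Partial Identification of the LATE

For real $(t,\mu,\lambda)$, define
$$h^t_{x,z}(\mu,\lambda)=\max_{(\alpha,\beta)}\sum_{y=0}^1\big\{\sigma_{y,1}(ty-\mu-\alpha,\lambda-\beta)+\sigma_{y,0}(\alpha-ty,\beta)\big\}.\tag{3}$$
The maximum runs over the points, at most 32 in number, that satisfy at least two of the conditions
$$\alpha\in\{0,t,-\mu,t-\mu\},\qquad\beta\in\{0,\lambda\},\qquad\alpha+\beta\in\{0,t,\lambda-\mu,t+\lambda-\mu\}.$$
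Put $H^t(\mu,\lambda)=\mathbb E[h^t_{X,Z}(\mu,\lambda)]$, $H=H^1$ and $H_{i,j}=H(i,j)$. These are explicit functions of $P$ and $c$.

**Theorem 1.** *Let $\mathcal K(c)$ be the set of values of $(N,\pi_{co},\pi_{def})$ over $\mathcal M(c)$.*

*(i) The minimum of $tN-\mu\pi_{co}+\lambda\pi_{def}$ over $\mathcal K(c)$ is $H^t(\mu,\lambda)$.*

*(ii) This function of $(t,\mu,\lambda)$ is linear on each closed cone cut out by the plane $t=0$ and the nine planes on which one of $\mu$, $\lambda$, $\lambda-\mu$ equals $-t$, $0$ or $t$.*

*(iii) $\mathcal K(c)$ is the polytope defined by*
$$tN-i\,\pi_{co}+j\,\pi_{def}\ge H^t(i,j),\qquad t\in\{-1,0,1\},\quad i,j\in\{-2,\dots,2\}.$$

I first apply the theorem under a bound $\pi$ on the overall share of defiers. Put $T_{i,j}=H_{i,j}-j\pi$ and
$$E_+=\{(0,0),(0,1),(1,1),(1,2)\},\qquad E_-=\{(0,0),(1,0),(1,1)\}.$$
In Propositions 2 and 3, $0/0=1$. Throughout Section 4, the upper endpoint is minus the lower endpoint computed for the outcome $1-Y$.

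**Proposition 2.** *Suppose some $Q\in\mathcal M(c)$ has $\pi_{def}\le\pi$ and $\pi_{co}>0$. The values of the LATE over all such $Q$ form a closed interval with lower endpoint*
$$LATE^l(c,\pi)=\begin{cases}\displaystyle\max_{(j,j')\in E_+:\ T_{0,j}\ge0}\ \frac{T_{0,j}}{T_{0,j}-T_{1,j'}}&\text{if }\max\{T_{0,0},T_{0,1}\}\ge0,\\[3ex] \displaystyle\max_{(j,j')\in E_-:\ T_{-1,j'}\ge0}\ \frac{T_{0,j}}{T_{-1,j'}-T_{0,j}}&\text{otherwise.}\end{cases}$$

Picchetti instead fixes the share of defiers at each covariate value and requires compliers to outnumber them. The next result is the sharp version of that paper's Proposition 5. Let $H_x=\sum_zp_{z|x}h^1_{x,z}$. For a measurable function $\pi(\cdot)$ and $s\in\{-1,0,1\}$, put
$$\Gamma_s=\mathbb E\Big[\max_{i\in\{s,\dots,2\},\ j\in\{-2,\dots,2\}}\big\{H_X(i,j)+(i-s-j)\pi(X)\big\}\Big].$$

**Proposition 3.** *Consider the laws in $\mathcal M(c)$ with $\pi_{co}>0$ and $\pi_{def|x}=\pi(x)\le\pi_{co|x}$ for almost every $x$, and suppose one exists. Their LATEs form an interval with infimum*
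$$\frac{\Gamma_0}{\Gamma_0-\Gamma_1}\ \text{ if }\Gamma_0\ge0,\qquad\frac{\Gamma_0}{\Gamma_{-1}-\Gamma_0}\ \text{ if }\Gamma_0<0 .$$

Taking $X$ degenerate gives the conditional LATE. Picchetti also requires $\pi_{co|x}>\pi_{def|x}$ strictly, and requires certain latent probabilities to lie in $(0,1)$. If some admissible law meets these conditions, imposing them leaves the infimum unchanged, because any other law can be mixed with an arbitrarily small amount of it.

### 4.2 Breakdown Frontier

For $|\mu|\le1$, Theorem 1(ii) gives
$$\begin{aligned}
H(\mu,0)&=(1-|\mu|)H_{0,0}+\mu_+H_{1,0}+\mu_-H_{-1,0},\\
H(\mu,\mu_+)&=(1-|\mu|)H_{0,0}+\mu_+H_{1,1}+\mu_-H_{-1,0},\\
H(\mu,1)&=(1-|\mu|)H_{0,1}+\mu_+H_{1,1}+\mu_-H_{-1,1},\\
H(\mu,1+\mu)&=(1-|\mu|)H_{0,1}+\mu_+H_{1,2}+\mu_-H_{-1,0}.
\end{aligned}\tag{4}$$
These seven averages and $H_{0,2}$ determine the frontier at every threshold.

**Theorem 2.** *The smallest admissible share of defiers is $\underline\pi(c)=H_{0,2}-H_{0,1}$. Let $|\mu|\le1$. If $H(\mu,0)\ge0$, then $BF(c,\mu)=\infty$. Otherwise*
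$$BF(c,\mu)=\max\left\{\underline\pi(c),\ \frac{H(\mu,\mu_+)}{\mu_+},\ H(\mu,1),\ \frac{H(\mu,1+\mu)}{1+\mu}\right\},\tag{5}$$
*where terms with zero denominator are omitted.*

In particular, the conclusion $LATE\ge0$ survives every share of defiers if $H_{0,0}\ge0$. Otherwise it breaks down at $\max\{\underline\pi(c),H_{0,1}\}$.

To compare with the earlier frontier, let $\rho=\mathbb E[Y(D(1))-Y(D(0))]$ and $\phi=\mathbb E[D(1)-D(0)]$. Every law satisfies
$$N-\mu\pi_{co}+(1+\mu)\pi_{def}=\rho-\mu\phi+\mathbb E[(1+Y(1)-Y(0))\mathbf 1\{def\}]\ \ge\ \rho-\mu\phi .\tag{6}$$
Picchetti's frontier is $(\rho^l-\mu\phi^u)/(1+\mu)$, truncated to $[0,1]$, where $\rho^l\le\rho$ and $\phi^u\ge\phi$ are separate bounds. By (6), for $\mu\ge0$ this ratio is at most the last term of (5). The exact frontier is therefore never smaller at these thresholds, even though it lets the share of defiers vary with $x$.

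A formula also holds for outcomes in $[0,1]$. Let $\nu_x$ be the law of $Y$ given $X=x$. Read $p_{y,d|z,x}$, $k$ and $f$ as densities in $y$ with respect to $\nu_x$, and sums over $y$ as $\nu_x$-integrals. Remove the cap at 1 from $I_w$, and replace the maximum in (3) by the supremum over $\mathbb R^2$.

**Proposition 4.** *Let outcomes lie in $[0,1]$, and suppose $\min_zp_{z|X}\ge c+\eta$ almost surely for some $\eta>0$. Then $BF(c,\mu)=\infty$ if $H(\mu,0)\ge0$, and otherwise*
$$BF(c,\mu)=\sup_{\lambda>0}H(\mu,\lambda)/\lambda .\tag{7}$$
*Under the hypothesis of Proposition 2, the infimum of the LATE is the largest $\mu$ with $\sup_{\lambda\ge0}\{H(\mu,\lambda)-\lambda\pi\}\ge0$.*

#### 4.2.1 Numerical Illustration

For the distribution used by Picchetti, whose Wald ratio is $1/2$, Appendix C shows that
$$BF(c,0)=\begin{cases}\infty&\text{if }c\le1/15,\\ \dfrac{0.3}{0.6+c}-\dfrac{0.1}{0.4-c}&\text{if }1/15<c\le0.15,\\ 0&\text{if }c>0.15.\end{cases}$$
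The earlier frontier uses the middle expression on all of $[0,0.15]$. The table compares the two sets of formulas.

| Quantity | Earlier formula | Exact value |
|---|---|---|
| Frontier at $c=0.05$, $\mu=0$ | $0.176$ | $\infty$ |
| Frontier at $c=0.05$, $\mu=0.25$ | $0.021$ | $0.039$ |
| Lower bound at $c=0.2$, no defiers | $-0.183$ | $-0.300$ |

In the last row the earlier bound excludes attainable values, because it divides a negative numerator by an upper bound on $\pi_{co}$.

### 4.3 Partial Identification of the ATE

Let $J_\lambda$ be the minimum of $\mathbb E[f(Z,Z)+k(1-Z,1-Z)]+\lambda\pi_{def}$ over $\mathcal M(c)$. Lemmas 1 and 2 express it as the expectation of a finite maximum like (3), with costs
$$a(y,d)=\mathbf 1\{y=d=1-z\},\qquad b(y,d)=\mathbf 1\{y=d=z\}+\lambda\mathbf 1\{d=z\}.$$

**Proposition 5.** *For $\pi\ge\underline\pi(c)$, the identified set for the ATE under $\pi_{def}\le\pi$ is a closed interval with lower endpoint*
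$$P(Y=D)-1+\max\{J_0,\ J_1-\pi\}.$$

## 5 Estimation and Inference

**Assumption 4:** The data are $n$ independent draws from $P$, and $X$ takes $K<\infty$ values.

Thus $P$ is a probability vector on $8K$ cells. Write $BF_P$ for the frontier under $P$. Its definition applies to all real $(c,\mu)$, and it is infinite whenever $\mathcal M(c)$ is empty, including when $c<0$. Let $\widehat P$ be the empirical distribution and $\widehat{BF}=BF_{\widehat P}$.

### 5.1 A Finite-Sample Band for the Breakdown Frontier

Let $n_{\min}$ be the smallest cell count. For $\gamma\in(0,1)$, put
$$\tau=\frac{\log(16K/\gamma)}{n_{\min}},\qquad\widehat\varepsilon=\sqrt{2\tau}+\tau .$$
If $n_{\min}=0$, the band below is taken to be $[0,\infty]$.

**Theorem 3.** *Under Assumptions 1 and 4, for every $P$ and $n$, with probability at least $1-\gamma$,*
$$e^{-\widehat\varepsilon}\,\widehat{BF}(c+\widehat\varepsilon,\mu+\widehat\varepsilon)\ \le\ BF_P(c,\mu)\ \le\ e^{\widehat\varepsilon}\,\widehat{BF}(c-\widehat\varepsilon,\mu-\widehat\varepsilon)\quad\text{for all }(c,\mu).$$

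If all cell probabilities are bounded away from zero, then $\widehat\varepsilon=O_p(n^{-1/2})$, however weak the first stage. The band covers the jump, and it does not require $c<\min_{z,x}p_{z|x}$. It rests on a union bound, so it can be quite conservative.

### 5.2 Bootstrap Inference

**Assumption 5:** All cells have positive probability. The set $\mathcal T$ is nonempty and compact, and its points $(c,\mu)$ satisfy $0\le c<\min_{z,x}p_{z|x}$, $|\mu|\le1$ and $H(\mu,0)<0$. For all these $c$, the model $\mathcal M(c)$ is nonempty throughout a common neighborhood of $P$.

The last condition holds if the instrumental inequalities are strict at every $x$, because those inequalities characterize the binary model with an independent instrument (Richardson and Robins, 2010).

Let $\widehat P^*$ be a bootstrap empirical distribution and $\mathbb G^*=\sqrt n(\widehat P^*-\widehat P)$. Choose $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Let $\widehat q$ be the conditional $1-\gamma$ quantile of
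$$S^*=\delta_n^{-1}\sup_{\mathcal T}\big\{BF_{\widehat P+\delta_n\mathbb G^*}-\widehat{BF}\big\},$$
with $S^*=0$ when the expression is undefined.

**Theorem 4.** *Under Assumptions 4 and 5, the finite-dimensional distributions of $\sqrt n(\widehat{BF}-BF_P)$ on $\mathcal T$ converge to those of a process $\mathbf Z$, and*
$$\sup_{\mathcal T}\sqrt n(\widehat{BF}-BF_P)\xrightarrow{d}S=\sup_{\mathcal T}\mathbf Z .$$
*If the distribution function of $S$ is continuous and strictly increasing at its $1-\gamma$ quantile, then*
$$\mathbb P\big(BF_P\ge\widehat{BF}-\widehat q/\sqrt n\ \text{ on all of }\mathcal T\big)\to1-\gamma .$$

## 6 Conclusion

With a binary outcome, joint sensitivity to $c$-dependence and defiers has a closed-form solution for any covariate distribution. The solution gives sharp bounds for the LATE and the ATE, and it shows exactly when a conclusion needs no monotonicity assumption at all. The inference results require discrete covariates. I do not address inference with continuous covariates or outcomes.

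## Appendix A

I use the minimax theorem in the following form (Sion, 1958). Let $U$ and $V$ be convex subsets of topological vector spaces, with $U$ compact. If $L$ is affine and continuous in each argument, then $\min_U\sup_VL=\sup_V\min_UL$.

### Proof of Proposition 1

**Validity.** Fix $v=(y,d)$. Write $p=p_{y,d|w,x}$ and $r=Q(W_w=v\mid X=x,Z=1-w)$. By Bayes' rule, Assumption 3 at $v$ says
$$(p_{w|x}-c)(p_{w|x}p+p_{1-w|x}r)\le p_{w|x}p\le(p_{w|x}+c)(p_{w|x}p+p_{1-w|x}r).$$
The right inequality is $r\ge\ell_wp$. The left one is $r\le u_wp$ if $c<p_{w|x}$, and is vacuous otherwise. So $Q\in\mathcal M(c)$ exactly when it has the observed law of $(X,Z)$ and, in almost every stratum,
$$Q(W_w=(y,d)\mid x,z)\in I_w(y,d)\quad\text{for all }w,y,d.\tag{8}$$

Let $m(y,d)=Q(Y(d)=y,D(0)=D(1)=d\mid x,z)$. The event $W_d=(y,d)$ has probability $m+k$, and the event $W_{1-d}=(y,d)$ has probability $m+f$. Hence (8) reads
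$$m+k\in[\underline A,\overline A],\qquad m+f\in[\underline B,\overline B].\tag{9}$$
A solution $m\ge0$ exists exactly when
$$\max\{0,\underline A-k,\underline B-f\}\le\min\{\overline A-k,\overline B-f\}.$$
For $k,f\ge0$, this is membership in $\mathcal C(y,d)$. The equations (1) hold because both sides equal the share of the same group.

**Sharpness.** Given $(k,f)$, set $m=\max\{0,\underline A-k,\underline B-f\}$, so that (9) holds. Give always-takers mass $\sum_ym(y,1)$, never-takers mass $\sum_ym(y,0)$, and compliers and defiers the masses in (1). Because $I_z$ is a singleton, the total mass is
$$\sum_y(m+k)(y,z)+\sum_y(m+f)(y,1-z)=\sum_{y,d}p_{y,d|z,x}=1 .$$
Within each group, draw the potential outcomes independently, with probabilities proportional to $m$, $k$ or $f$. The values of $Y(0)$ for always-takers and $Y(1)$ for never-takers may be chosen freely. The resulting law satisfies (8).

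**Formula (2).** By (9), $\mathcal C(y,d)$ consists of the points $(A-m,B-m)$ with $A\in[\underline A,\overline A]$, $B\in[\underline B,\overline B]$ and $0\le m\le\min\{A,B\}$. Minimizing over $m$ gives $aA+bB-(a+b)_+\min\{A,B\}$. If $a,b\ge0$, this equals $a(A-B)_++b(B-A)_+$, which is smallest at the closest pair $(A,B)$. Otherwise it is monotone in $A$ and in $B$, in the directions given by the signs of $a$ and $b$. ∎

### Proof of Theorem 1

In a stratum, $tN-\mu\pi_{co}+\lambda\pi_{def}$ equals $\sum_{y,d}(ak+bf)$ with
$$a(y,1)=ty-\mu,\qquad a(y,0)=-ty,\qquad b(y,1)=\lambda,\qquad b(y,0)=0 .$$
Lemmas 1 and 2 give (i).

For (ii), the elements of the sets $S_1,S_2,S_3$ in Lemma 2 have the forms
$$s_1=ty-e_1\mu,\qquad s_2=e_2\lambda,\qquad s_3=ty'+e_3(\lambda-\mu),$$
with $y,y',e_1,e_2,e_3\in\{0,1\}$. Therefore
$$s_1+s_2-s_3=t(y-y')+\begin{cases}-e_1\mu+e_2\lambda&\text{if }e_3=0,\\(1-e_1)\mu-(1-e_2)\lambda&\text{if }e_3=1.\end{cases}$$
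This expression, like every difference of two elements of the same $S_i$, is an element of $\{0,\pm t\}$ plus an element of $\{0,\pm\mu,\pm\lambda,\pm(\lambda-\mu)\}$. None of these functions changes sign within one of the stated cones. By Lemma 2, $h^t_{x,z}$ is affine on each cone, and it vanishes at the origin. The cones are the same in every stratum, so the expectation is linear on them too.

For (iii), $\mathcal K(c)$ is compact and convex by Lemma 1. It is therefore the intersection of the half-spaces in (i). Each cone is pointed, so by (ii) the inequalities at its extreme rays imply all its other inequalities.

An extreme ray with $t\ne0$ can be scaled to $|t|=1$. Two of $\mu,\lambda,\lambda-\mu$ then lie in $\{-1,0,1\}$, so $\mu,\lambda\in\{-2,\dots,2\}$. An extreme ray with $t=0$ is generated by $(\mu,\lambda)=\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. All of these vectors are in the list. ∎

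### Proof of Proposition 2

The minimax theorem on $\mathcal K(c)\times[0,\infty)$ gives
$$G(\pi,\mu):=\min\{N-\mu\pi_{co}:\pi_{def}\le\pi\}=\sup_{\lambda\ge0}\{H(\mu,\lambda)-\lambda\pi\},\tag{10}$$
with value $\infty$ if the constraint cannot be met. The infimum of the LATE is the largest $\mu$ with $G(\pi,\mu)\ge0$.

Let $|\mu|\le1$. By Theorem 1(ii), the function $H(\mu,\cdot)$ on $[0,\infty)$ is piecewise affine, with breakpoints among $0,\mu_+,1,1+\mu$. The supremum in (10) is finite, so it is attained at one of these points. By (4),
$$G(\pi,\mu)=\begin{cases}\max_{(j,j')\in E_+}\{(1-\mu)T_{0,j}+\mu T_{1,j'}\}&\text{if }0\le\mu\le1,\\ \max_{(j,j')\in E_-}\{(1+\mu)T_{0,j}-\mu T_{-1,j'}\}&\text{if }-1\le\mu\le0.\end{cases}$$
Since $|N|\le\pi_{co}$, we have $T_{1,j'}\le G(\pi,1)\le0$ and $T_{-1,0}\ge0$.

Suppose $G(\pi,0)=\max\{T_{0,0},T_{0,1}\}\ge0$. In the first line, a term with $T_{0,j}\ge0$ is nonnegative exactly up to $\mu=T_{0,j}/(T_{0,j}-T_{1,j'})$. The other terms are negative on $[0,1)$. They can be ignored because $\{\mu:G(\pi,\mu)\ge0\}$ is a closed half-line.

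Suppose instead that $G(\pi,0)<0$. A term in the second line is nonnegative somewhere only if $T_{-1,j'}\ge0$, and then exactly up to $\mu=T_{0,j}/(T_{-1,j'}-T_{0,j})$. This proves the formula.

The attainable LATEs are a continuous image of a convex set, so they form an interval. Each is a weighted average of the LATEs at those vertices of $\mathcal K(c)\cap\{\pi_{def}\le\pi\}$ that have $\pi_{co}>0$, since $N=0$ at the other vertices. Both endpoints are therefore attained. ∎

### Proof of Proposition 3

Let $g_x(\mu)$ be the minimum of $N-\mu\pi_{co}$ conditional on $X=x$, subject to $\pi_{def|x}=\pi(x)\le\pi_{co|x}$. Apply Theorem 1 at $x$. Use the multiplier $\lambda$ for the equality and $\mu'-\mu\ge0$ for the inequality. Then
$$g_x(\mu)=\sup_{\mu'\ge\mu,\ \lambda\in\mathbb R}\{H_x(\mu',\lambda)+(\mu'-\mu-\lambda)\pi(x)\}.$$
The objective is bounded above and affine on each cell of the nine lines from Theorem 1(ii). The supremum is therefore attained at a vertex of one of two kinds:

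- an intersection $(i,j)$ of two of the lines, with $i\ge\mu$;
- a point $(\mu,\lambda)$ with $\lambda$ or $\lambda-\mu$ in $\{-1,0,1\}$.

For $\mu=s\in\{-1,0,1\}$, these are integer points of $[-2,2]^2$. Hence $\mathbb E[g_X(s)]=\Gamma_s$.

On each of $(-1,0)$ and $(0,1)$, the list of candidates is fixed and each candidate's value is affine in $\mu$, so $g_x$ is convex there. As a finite-valued minimum of affine functions, it is also concave and continuous. Hence it is affine on $[-1,0]$ and on $[0,1]$.

The conditional problems are finite linear programs with a common matrix. Taking the first optimal basis in a fixed ordering gives a solution that is measurable in $x$. The unconditional minimum of $N-\mu\pi_{co}$ is thus $\mathbb E[g_X(\mu)]$, which linearly interpolates $\Gamma_{-1}\ge0$, $\Gamma_0$ and $\Gamma_1\le0$. The largest $\mu$ at which it is nonnegative is the stated ratio. Convexity of the set of laws gives the interval property. ∎

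### Proof of Theorem 2

If $H(\mu,0)\ge0$, no law violates the conclusion. Suppose $H(\mu,0)<0$, and let $\pi^*=\sup_{\lambda>0}H(\mu,\lambda)/\lambda$.

**Validity.** Any violating law satisfies $H(\mu,\lambda)<\lambda\pi_{def}$ for all $\lambda>0$. Hence $BF\ge\pi^*$.

**Sharpness.** Let $\pi>\pi^*$. The continuous function $H(\mu,\lambda)-\lambda\pi$ is negative at $\lambda=0$ and is at most $-\lambda(\pi-\pi^*)$ for $\lambda>0$. Its supremum is therefore negative. By (10), some violating law has $\pi_{def}\le\pi$. This proves (7).

The ratio $H(\mu,\lambda)/\lambda$ tends to $-\infty$ as $\lambda\downarrow0$. It tends to $\underline\pi(c)$ as $\lambda\to\infty$, because $N-\mu\pi_{co}$ is bounded. It is monotone on each interval where $H(\mu,\cdot)$ is affine. Its supremum is thus the maximum in (5). Finally, $H(0,\cdot)$ is affine on $[1,\infty)$, so its slope $H_{0,2}-H_{0,1}$ equals $\underline\pi(c)$. ∎

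### Proof of Proposition 4

Apply the Bayes inequalities in the proof of Proposition 1 to measurable sets of values of $W_w$. Given $X=x$, the law of $W_w$ under $Z=1-w$ lies between $\ell_w$ and $u_w$ times its law under $Z=w$. So $m$, $k$ and $f$ have densities with respect to $\nu_x$, and the rest of that proof applies unchanged.

The endpoints of $I_w$ are uniformly bounded, since $p_{y,d|w,x}\le1/p_{w|x}$ and $p_{w|x}-c\ge\eta$. Lemma 1 then gives Theorem 1(i) and the compactness of $\mathcal K(c)$. The proofs of (10) and (7) use nothing else. ∎

### Proof of Proposition 5

We have $ATE=Q(Y(1)=1)+Q(Y(0)=0)-1$. Given $(m,k,f)$, this is smallest when never-takers have $Y(1)=0$ and always-takers have $Y(0)=1$, which the construction in Proposition 1 permits. The value in a stratum is then
$$\sum_d(m+k+f)(d,d)-1=P(Y=D\mid x,z)-1+f(z,z)+k(1-z,1-z).$$
As in (10), the minimum ATE is attained and equals $P(Y=D)-1+\sup_{\lambda\ge0}\{J_\lambda-\lambda\pi\}$.

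For $z=1$, the sets in Lemma 2 are
$$S_1=\{-1,0\},\qquad S_2=\{0,\lambda,\lambda+1\},\qquad S_3=\{-1,0,\lambda,\lambda+1\}.$$
For $z=0$ they are the negatives of these. Every function listed in Lemma 2 is either constant or of the form $\pm(\lambda+e)$ for an integer $e\ge-1$. So $J_\lambda$ is affine on $[0,1]$ and on $[1,\infty)$, and the finite supremum is attained at $\lambda=0$ or $\lambda=1$. Mixtures of laws give every value between the two endpoints. ∎

### Proof of Theorem 3

Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. For a cell with probability $p$ and frequency $\widehat p$, Chernoff's bound gives $\mathbb P(n\,\mathrm{kl}(\widehat p,p)>s)\le2e^{-s}$. So, with probability at least $1-\gamma$, all $8K$ cells satisfy $n\,\mathrm{kl}(\widehat p,p)\le\log(16K/\gamma)$.

Work on this event, assume $n_{\min}>0$, and put $v=\log(p/\widehat p)$. Since
$$\mathrm{kl}(\widehat p,p)\ge\widehat p\log(\widehat p/p)+p-\widehat p=\widehat p\,(e^v-1-v),$$
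we have $e^v-1-v\le\tau$. If $v\ge0$, then $v\le\sqrt{2\tau}\le\widehat\varepsilon$.

For $v<0$, use the inequality $e^{-a-a^2/2}\ge1-a$ with $a=\sqrt{2\tau}$. It gives $e^{-\widehat\varepsilon}-1+\widehat\varepsilon\ge\tau$. The function $e^v-1-v$ is strictly decreasing for $v<0$, so $v\ge-\widehat\varepsilon$.

Thus $|\log(p/\widehat p)|\le\widehat\varepsilon$ in every cell. Apply Lemma 3 to $(P,\widehat P)$ and to $(\widehat P,P)$. ∎

### Proof of Theorem 4

Let $P'$ be near $P$. Multiply (8) by the probability of the stratum and drop the redundant cap at 1. This writes $\underline\pi$ and each $H_{i,j}$ as the value of a feasible, bounded linear program in $Q$. The matrix and costs are fixed, and the right-hand side is smooth in $(P',c)$. By duality, each value is a maximum of finitely many fixed linear functions of the right-hand side.

By compactness, there is $\eta>0$ such that $H(\mu,0)\le-\eta$ on $\mathcal T$ for all $P'$ near $P$. For $\lambda\ge0$ we have $H(\mu,\lambda)\le H(\mu,0)+\lambda$. So any term of (5) with denominator $\lambda\le\eta$ has a nonpositive numerator. Since $\underline\pi\ge0$, each denominator $\lambda$ can be replaced by $\max\{\lambda,\eta\}$.

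The weights in (4) are nonnegative and continuous. Hence
$$BF_{P'}(c,\mu)=\max_{1\le r\le R}F_r(P',c,\mu)\quad\text{on }\mathcal T,$$
where each $F_r$ and its gradient in $P'$ are jointly continuous. In particular, $BF_{P'}$ is Lipschitz in $P'$ near $P$, uniformly on $\mathcal T$.

Call $(r,c,\mu)$ active if $F_r(P,c,\mu)=BF_P(c,\mu)$. Let $\mathbb G$ be the Gaussian limit of $\sqrt n(\widehat P-P)$. A Taylor expansion gives the finite-dimensional limit
$$\mathbf Z(c,\mu)=\max\{\nabla F_r(P,c,\mu)^\top\mathbb G:(r,c,\mu)\text{ active}\}.$$

Let $\Psi(P')=\sup_{\mathcal T}(BF_{P'}-BF_P)$, and let $\psi(g)$ be the maximum of $\nabla F_r^\top g$ over all active triples. If $g_n\to g$ and $s_n\downarrow0$, then
$$\frac{\Psi(P+s_ng_n)}{s_n}=\max_{r,c,\mu}\left\{\frac{F_r(P,c,\mu)-BF_P(c,\mu)}{s_n}+\nabla F_r^\top g_n\right\}+o(1)\ \to\ \psi(g).$$
For the lower limit, restrict the maximum to active triples. For the upper limit, note that the first term in braces is nonpositive and that every limit point of maximizers is active. The extended continuous mapping theorem gives $\sqrt n\,\Psi(\widehat P)\xrightarrow{d}\psi(\mathbb G)=S$.

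By the uniform Lipschitz property,
$$S^*=\delta_n^{-1}\Psi(P+\delta_n\mathbb G^*)+O_p\big(1/(\sqrt n\,\delta_n)\big)=\psi(\mathbb G^*)+o_p(1).$$
The conditional law of $\mathbb G^*$ converges in probability to that of $\mathbb G$, and $\psi$ is Lipschitz. Hence $\widehat q$ converges in probability to the $1-\gamma$ quantile of $S$, and the coverage statement follows. ∎

## Appendix B

For bounded measurable costs $a(y,d)$ and $b(y,d)$, which may depend on the stratum, define
$$\Phi_{x,z}(\alpha,\beta)=\sum_y\big\{\sigma_{y,1}(a(y,1)-\alpha,\ b(y,1)-\beta)+\sigma_{y,0}(a(y,0)+\alpha,\ b(y,0)+\beta)\big\}.$$

**Lemma 1.** *Suppose the outcome is binary or the conditions of Proposition 4 hold. The admissible functions $(k,f)$ form a weakly compact convex subset of $L^2$, and*
$$\min_{Q\in\mathcal M(c)}\mathbb E\Big[\sum_{y,d}(ak+bf)\Big]=\mathbb E\Big[\sup_{(\alpha,\beta)\in\mathbb R^2}\Phi_{X,Z}(\alpha,\beta)\Big].$$
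*The identity also holds in a single stratum, without the expectations.*

**Proof:** Let $U$ be the set of measurable $(k,f)$ with values in the polygons $\mathcal C(y,d)$. It is bounded, closed and convex in $L^2$, hence weakly compact. The same is true of its subset satisfying (1).

Attach bounded measurable multipliers $\alpha(X,Z)$ and $\beta(X,Z)$ to the two equations in (1). The supremum of the Lagrangian over the multipliers equals the objective if (1) holds almost surely, and is infinite otherwise. Its minimum over $U$ is attained by choosing a best vertex of each polygon, and equals $\mathbb E[\Phi_{X,Z}(\alpha(X,Z),\beta(X,Z))]$.

By Proposition 1 and the minimax theorem, the left side of the identity is the supremum of this expectation over multipliers. That supremum is at most the right side. For the reverse inequality, enumerate the rational pairs and choose in each stratum the best of the first $M$. Continuity of $\Phi$ and monotone convergence as $M\to\infty$ complete the argument. The same proof applies to a single stratum. ∎

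**Lemma 2.** *Let the outcome be binary, and fix a stratum in which the constraints of Proposition 1 are feasible. Put*
$$S_1=\bigcup_y\{a(y,1),-a(y,0)\},\qquad S_2=\bigcup_y\{b(y,1),-b(y,0)\},$$
$$S_3=\bigcup_y\{(a+b)(y,1),-(a+b)(y,0)\}.$$
*Then $\sup\Phi$ is attained at a point satisfying at least two of $\alpha\in S_1$, $\beta\in S_2$ and $\alpha+\beta\in S_3$.*

*Suppose further that the costs are affine in a parameter $\theta$. Let $\Theta$ be a convex set on which none of the functions*
$$s-s'\quad(s,s'\in S_i),\qquad s_1+s_2-s_3\quad(s_i\in S_i)$$
*takes both positive and negative values. Then $\sup\Phi$ is affine on $\Theta$.*

**Proof:** By (2), $\Phi$ is affine on each cell of the three families of lines. No cell contains a line, and $\Phi$ is bounded above by Lemma 1. So the supremum is attained at a vertex, which has the form $(s_1,s_2)$, $(s_1,s_3-s_1)$ or $(s_3-s_2,s_2)$.

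Fix one such candidate and one term $\sigma_{y,d}$. Its two arguments and their sum are, up to sign, among the listed functions. As $\theta$ ranges over $\Theta$, the arguments therefore stay in one closed sector, where $\sigma_{y,d}$ is linear. So the value of $\Phi$ at each candidate is affine on $\Theta$, and $\sup\Phi$ is convex there. By Lemma 1 it is also a minimum of affine functions of $\theta$, hence concave. It is therefore affine. ∎

**Lemma 3.** *If $|\log(dP'/dP)|\le\varepsilon$ holds $P$-almost surely, then for all $(c,\mu)$,*
$$BF_{P'}(c+\varepsilon,\mu+\varepsilon)\le e^\varepsilon BF_P(c,\mu).$$

**Proof:** Take any $Q\in\mathcal M(c)$ with $LATE<\mu$. If there is none, the claim is trivial. Define $dQ'=(dP'/dP)(Y,D,Z,X)\,dQ$. This law generates $P'$ and satisfies Assumptions 1 and 2. Its share of defiers is at most $e^\varepsilon$ times that of $Q$.

The reweighting changes the conditional odds of any event, given any information, by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. The logistic function has slope at most $1/4$, so every conditional probability changes by at most $\varepsilon/2$. Applying this to $\{Z=1\}$ given $(W_w,X)$, and given $X$, shows that $Q'$ satisfies Assumption 3 with $c+\varepsilon$.

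Finally,
$$LATE=-1+\int_{-1}^1Q(Y(1)-Y(0)>s\mid co)\,ds,$$
so the LATE changes by at most $\varepsilon$ and is below $\mu+\varepsilon$ under $Q'$. Taking the infimum over $Q$ proves the claim. ∎

## Appendix C

In Picchetti's example the covariate plays no role and $p_{1|x}=0.6$. Order the cells as $(y,d)=(1,1),(0,1),(1,0),(0,0)$. The observed laws given $Z=1$ and $Z=0$ are
$$\left(\tfrac13,\tfrac5{12},\tfrac16,\tfrac1{12}\right)\quad\text{and}\quad\left(\tfrac18,\tfrac18,\tfrac18,\tfrac58\right).$$
Let $r_w$ be the law of $W_w$ given $Z=1-w$. Write $u=u_0$ and $\ell=\ell_1=1/u$. All defiers constructed below have $(Y(1),Y(0))=(0,1)$, so (6) holds with equality.

**The frontier at $\mu=0$.** In each stratum, $N=k(1,1)-k(1,0)$. By Proposition 1, this is at least $\frac13-\frac u4$ when $z=1$ and at least $\frac\ell3-\frac14$ when $z=0$. Both are nonnegative if $u\le4/3$, that is, if $c\le1/15$.

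For $1/15<c\le0.15$, take
$$r_0=\left(\tfrac u8,\ \tfrac13-\tfrac u8,\ \tfrac u8,\ \tfrac23-\tfrac u8\right),\qquad r_1=\left(\tfrac\ell3,\ \tfrac{5(2-\ell)}{12},\ \tfrac\ell6,\ \tfrac{2-\ell}{12}\right).$$
These satisfy (8), because on this range $4/3<u\le2$, $u+\ell_0\le8/3$, $u+5\ell_0\le16/3$ and $u_1+\ell\ge2$. They minimize $\rho$, at the value $\frac{0.3}{0.6+c}-\frac{0.1}{0.4-c}$. They admit any share of defiers up to $\frac13-\frac u8$ when $z=1$ and up to $\frac\ell6$ when $z=0$. The overall share can therefore exceed $\rho$. Since $N=\rho-\pi_{def}$ for these laws, and (6) holds for all laws, the frontier equals this value of $\rho$. Monotonicity in $c$ covers $c>0.15$.

**The frontier at $c=0.05$, $\mu=1/4$.** Take $r_0=(u/8,\ell_0/8,u/8,\cdot)$ and $r_1=(\ell/3,5u_1/12,\ell/6,\cdot)$, with the last entries making the totals one. These minimize $\rho-\phi/4$, at about $0.0488$, and admit every share of defiers in $[0.012,0.1]$. By (6), the frontier is about $0.0488/1.25\approx0.039$.

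**The bound at $c=0.2$ without defiers.** The laws
$$r_0=\left(\tfrac13,\tfrac1{18},\tfrac13,\tfrac5{18}\right),\qquad r_1=\left(\tfrac18,\tfrac58,\tfrac1{16},\tfrac3{16}\right)$$
satisfy (8) and need no defiers. They give $N=-1/8$ and $\pi_{co}=5/12$, so $LATE=-3/10$. This is the minimum, because the same laws minimize both $N=\rho$ and $N+\pi_{co}=\mathbb E[k(1,1)+k(0,0)]$. Picchetti's formula gives $(-1/8)/(41/60)=-15/82\approx-0.183$.
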